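# How Geometry Reveals the Labels: Identifiability and Exact Laws in Multi-Label Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2026) describe multi-label Neural Collapse in terms of class frequencies and label covariances. We ask the inverse question: how much of the label distribution does the optimal classifier retain? Under squared loss it retains only second moments. Under the pick-all-labels loss with unconstrained features, we prove that it typically retains everything. For almost every dataset there is a range of weight decays at which the classifier's Gram matrix determines the number of samples of every label set.

For full-rank classifiers, under a generic non-degeneracy condition, we determine exactly which statistics are retained. If the labels have distinct counts and samples carry fewer than half of the $K$ labels, each trained classifier supplies $\binom K2$ new linear measurements of the label-set histogram until it is determined. This number is optimal. We also classify all polynomial identities that the optimal logits obey over a range of weight decays: they are generated by equalities of logits that a colour refinement computes. The proofs rest on Ax's transcendence theorem.

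## 1 Introduction

Neural Collapse (NC) is the convergence of last-layer features and classifiers to a simplex equiangular tight frame (ETF) on balanced data (Papyan et al., 2020). The unconstrained features model (UFM) explains it as a global optimum (Zhu et al., 2021; Fang et al., 2021).

The theory has been extended in two directions. For multi-label data balanced within each multiplicity, Li et al. (2024) proved that the feature of a label set is a scaled sum of the features of its tags. For imbalanced single-label data, the ETF gives way to a geometry that depends on the class counts (Thrampoulidis et al., 2022; Hong and Ling, 2023).

Ma et al. (2026) combine the two settings. They bound the loss through the centered covariance of each multiplicity, and they propose an exact frequency-weighted synthesis law for the features. Every statistic in their account is a first or second moment of the labels. This is plausible, since a centered covariance and a centered classifier Gram matrix both have $\binom K2$ parameters. It suggests a question:

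> Are the label covariances all that the geometry retains? If not, what does it retain, and which exact laws can it obey?

**Our Contributions.**

- **Identifiability.** Whatever the multi-label counts, for almost all single-label counts the classifier determines the entire dataset over a range of weight decays (Theorem 4.1).
- **All exact laws and all retained statistics.** On a regular full-rank phase, the logits satisfy the equalities given by a colour refinement and no further polynomial identity. The same colouring describes what the classifier retains (Theorem 4.2). This covers the terminal phase of every dataset whose imbalance is confined to multiplicity one (Proposition 4.3).
- **A sharp recovery threshold.** We find the exact number of trained classifiers from which a linear system recovers the label distribution (Theorem 4.4).
- **No exact synthesis law.** Under imbalance, no choice of weights expresses a multi-label feature through its tags (Corollary 4.5).

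## 2 Related Works

**Neural Collapse on imbalanced datasets.** Hong and Ling (2023) prove that classes of equal size give a block structure in the optimal logits. Du et al. (2026) show more generally that symmetries of the targets pass to the optimum. These results produce exact laws, and Theorem 4.2 adds a converse by showing when the list is complete. Thrampoulidis et al. (2022) show that under step imbalance the logits align with the centered label matrix as regularization vanishes, but at no finite regularization. Zhao et al. (2024) study this limit for sparse soft labels. The expansion used in Proposition 4.3 is a version of that limit.

**Colour refinement.** Refinement in the style of Weisfeiler and Leman is known to yield subspaces containing the solutions of linear, semidefinite and convex programs (Grohe et al., 2014; Permenter and Parrilo, 2020; Zhu and Chen, 2026). Part (1) of Theorem 4.2 adapts this idea. The new content is in parts (2) and (3).

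**Recovering data from models.** Haim et al. (2022) treat stationarity conditions as equations for the training data, as we do. Aggarwal et al. (2021) recover labels from log-loss scores by choosing the predictions to be scored. Here the observer sees only the trained classifier, and the difficulty is to prove that the equations have a unique solution.

## 3 Problem Setting

### 3.1 Basic Notation

**Data and multiplicity groups.** Let $K\ge3$ and $M\le K-1$, and let $\mathcal S$ be the family of all $S\subset[K]$ with $1\le|S|\le M$. A *weighting* is a vector $r\in\mathbb R_{\ge0}^{\mathcal S}$. It is a *dataset* if its entries are integers. Write $N=\sum_Sr_S$ and $R=\operatorname{diag}(r_S)$, and let $D=\operatorname{diag}(r_{\{k\}})$ hold the single-label counts.

Let $N_m$ be the total weight of multiplicity $m$, and $N_m^k$ the part of it containing label $k$. The *profile* of $k$ is $(N_1^k,\dots,N_M^k)$.

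The matrix $Y\in\{0,1\}^{K\times\mathcal S}$ has the indicators $y_S$ as columns. A position $\alpha=(k,S)$ is *in* if $k\in S$ and *out* otherwise. For a matrix $X$ of this shape, $X_m$ keeps the columns of multiplicity $m$ and sets the others to zero, and $X_+=X-X_1$.

Put $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$ and $\mathcal E=\{Z\in\mathbb R^{K\times\mathcal S}:\Pi Z=Z\}$. Define
$$\Sigma_m=\Pi Y_mRY_m^\top\Pi,\qquad \Sigma_+=\sum_{m\ge2}\Sigma_m,\qquad \Sigma=\Sigma_1+\Sigma_+ .$$
In the notation of Ma et al., $\Sigma_m=N_m\Pi G_m\Pi$, and its least eigenvalue is $N_m\kappa_m$. Spectra, inverses and positivity of centered $K\times K$ matrices always refer to $\mathbf 1^\perp$.

**Model and logits.** With feature dimension $d\ge K-1$, the objective is
$$\frac1N\sum_{S}\sum_{i=1}^{r_S}\mathcal L(Wh_{S,i},y_S)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2,\qquad \mathcal L(z,y_S)=-\sum_{k\in S}\log\operatorname{softmax}(z)_k .$$
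At a global minimizer $\Pi W=W$, and every $h_{S,i}$ equals the minimizer $h_S$ of $\mathcal L(Wh,y_S)+\frac{N\lambda_H}2\|h\|^2$. This also defines $h_S$ when $r_S=0$. Let $Z$ have columns $z_S=Wh_S$, and put $\tau=N\sqrt{\lambda_W\lambda_H}$.

By the standard nuclear-norm reformulation (Zhu et al., 2021; Zhao et al., 2024), $Z$ minimizes
$$F_\tau(Z)=\sum_Sr_S\,\mathcal L(z_S,y_S)+\tau\|ZR^{1/2}\|_*$$
over $\mathcal E$, and
$$C:=\sqrt{\lambda_W/\lambda_H}\;WW^\top=(ZRZ^\top)^{1/2}.$$
Lemma D.1 defines the path $(C(\tau),Z(\tau))$ for every weighting. We say that $C(\tau)$ *identifies* a dataset if no other dataset on $\mathcal S$ with the same $N$ has the same $C(\tau)$.

Let $P(Z)$ have columns $|S|\operatorname{softmax}(z_S)$. When $C\succ0$, the optimality condition is
$$P(Z)=Y-\tau B(Z),\qquad B(Z):=(ZRZ^\top)^{-1/2}Z.\tag{1}$$

**Stable colourings.** Identify a colouring of the positions with the space $\mathcal A$ of matrices constant on each colour class. It is *stable* if
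$$Y\in\mathcal A,\qquad \Pi\mathcal A\subset\mathcal A,\qquad ARA^\top A'\in\mathcal A\quad\text{for all }A,A'\in\Pi\mathcal A .$$
There is a coarsest stable colouring $\mathcal A_*$. To compute it, start from the two values of $Y$. Given the class indicators $X^a$, split the classes by the entries of all matrices $\Pi X^a$ and $\Pi(X^aRX^{b\top}+X^bRX^{a\top})\Pi X^c$, and repeat. Every stable colouring refines each round, and the process stops at a stable colouring. Write $L_*=\Pi\mathcal A_*$.

### 3.2 Assumptions

Throughout, $r_{\{k\}}>0$ for every $k$. Competing weightings $r'$ need not satisfy this. Every main result after Theorem 4.1 also uses the following.

**Assumption 3.1.** $\Sigma_+\succ0$.

This holds if $\kappa_m>0$ for one $m\ge2$, whereas Ma et al. assume $\kappa_m>0$ for all $m$.

**Definition 3.2.** A *full-rank phase* is an open interval $I$ on which $C(\tau)\succ0$. It is *regular* if no identity
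$$P(Z(\tau))_{k,\{k\}}=P(Z(\tau))_{l,T},\qquad l\in T,\ |T|\ge2,$$
holds on all of $I$.

Regularity can thus be certified at a single value of $\tau$.

## 4 Main Results

The classifier is nonzero exactly when $\tau<\tau_c:=\lambda_{\max}(\Sigma)^{1/2}$.

**Theorem 4.1 (Almost every dataset is identified).** There is a constant $c_K$, depending only on $K$, with the following property. Fix any integer counts $r_S\ge0$ for $|S|\ge2$. For all but at most $c_Kn^{K-1}$ of the $n^K$ choices of single-label counts in $\{1,\dots,n\}$, there is $\tau_1<\tau_c$ such that $C(\tau)$ has rank one and identifies the dataset for every $\tau\in(\tau_1,\tau_c)$.

The proof is in Appendix B.1. The theorem allows $M=K-1$, in which case all $2^K-2$ counts are determined.

**Remark.** This is a property of the loss. With $\frac12\|z-y_S\|^2$ in place of $\mathcal L$, singular value thresholding gives $C=((YRY^\top)^{1/2}-\tau I)_+$. The whole path then depends only on $\sum_mN_mG_m$.

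Theorem 4.1 concerns large weight decay. The remaining results concern full-rank phases, which is where NC is usually studied.

**Theorem 4.2 (Exact laws and retained statistics).** Let $I$ be a regular phase.

1. **Forced equalities.** $Z(\tau)\in L_*$ for every $\tau>0$.
2. **No other law.** If a real polynomial $\Phi$ satisfies $\Phi(\tau,Z(\tau))=0$ for infinitely many $\tau\in I$, then $\Phi$ vanishes on all of $\mathbb R\times L_*$.
3. **What is retained.** A weighting $r'$ has the same $C(\tau)$ as $r$ for infinitely many $\tau\in I$ if and only if
$$AR'A^\top=ARA^\top\qquad\text{for all }A\in L_* .$$
In that case the two paths agree on all of $I$.

The proof is in Appendix B.2. The coefficients of $\Phi$ may depend on the counts in any way. Norms and angles of features and classifiers are semialgebraic functions of $Z$, so Lemma C.1 extends part (2) to identities among them.

Taking $A=\Pi Y_m$ in part (3) shows that each covariance $\Sigma_m$ is retained. A finer colouring can add further statistics.

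**Proposition 4.3 (Regular phases).**

1. If $\Sigma_+$ is a positive multiple of $\Pi$, then for every $D$ some interval $(0,\tau_0)$ is a regular phase.
2. For fixed multi-label weights and every $D$ outside an algebraic hypersurface, all full-rank phases are regular.

Part (1) includes every imbalance profile in the multiplicity-one regime of Ma et al. The proof is in Appendix B.3.

**Theorem 4.4 (Recovery from full-rank classifiers).** Suppose $M<K/2$, the labels have pairwise distinct profiles, and $I$ is a regular phase. Then $L_*=\mathcal E$, and the following hold.

1. **One classifier.** If $r$ is a dataset, $C(\tau)$ identifies it for all but finitely many $\tau\in I$.
2. **Linear recovery.** If $p\binom K2\ge|\mathcal S|-1$, then for almost all $(\tau_1,\dots,\tau_p)\in I^p$ the only real solution of
$$\sum_Sx_S=N,\qquad\sum_Sx_S\,z_S(\tau_j)z_S(\tau_j)^\top=C(\tau_j)^2\quad(j\le p)\tag{2}$$
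is $x=r$. The coefficients of (2) are determined by the pairs $(\tau_j,C(\tau_j))$.
3. **Sharpness.** If $p\binom K2<|\mathcal S|-1$ and all $r_S>0$, then any $p$ classifiers from $I$ are shared by another positive weighting of total $N$.

**Corollary 4.5 (No synthesis law).** Suppose $M<K/2$ and $I$ is regular. Let $|S|\ge2$, and suppose two labels outside $S$ have different profiles. Then for all but finitely many $\tau\in I$,
$$h_S\notin\operatorname{span}\{w_k:k\in S\}\qquad\text{and}\qquad h_S\notin\operatorname{span}\{h_{\{k\}}:k\in S\}.$$

Both results are proved in Appendix B.4.

**Remark.** The structural theorem of Ma et al. asserts $h_S=C_m\sum_{k\in S}w_k$ at every global minimizer. Corollary 4.5 shows that this fails under imbalance. Their proof assumes that the affine lower bound on $\mathcal L$ is tight at the minimizer, which forces all out-logits in a column to be equal. Their lower bound is unaffected, and approximate synthesis laws are not excluded.

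## 5 Worked Examples

These examples are exact consequences of the theorems. No numerical experiments were run.

**Thirty datasets with the same covariances.** Take $K=7$ and $M=3$. Let all pairs occur equally often, and let the triples be the seven lines of a Fano plane, equally often. There are 30 Fano planes on seven labels. The resulting datasets share every $N_m$, $N_m^k$, $G_m$ and $\kappa_m$, and they have $\Sigma_+\propto\Pi$.

If the single-label counts are equal, colouring by multiplicity and by in or out is stable. By Theorem 4.2, all 30 datasets give the same ETF for small $\tau$.

If the single-label counts are distinct, Proposition 4.3 and Theorem 4.4 apply. For every sufficiently small $\tau$, the 30 Gram matrices are all different. Imbalance among the single-label samples thus makes the classifier reveal which triples were present.

**The training sets of Ma et al.** Here $K=10$, $M=2$, pairs are uniform, and five labels are downsampled. By Lemma C.4, the colours are the orbits of $S_5\times S_5$. The two kinds of singleton and the two kinds of within-group pair each contribute two dimensions to $L_*$, and mixed pairs contribute three.

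For small $\tau$, the logits are therefore described by 11 algebraically independent functions of $\tau$. The synthesis law fails for every pair.

## 6 Conclusion and Future Perspectives

### 6.1 Summary and Implications

In the balanced setting the classifier retains the centered label covariances and nothing else. Once the counts tell the labels apart, it can retain the whole label distribution. The same fact limits the theory of imbalanced NC: on a regular phase, a polynomial law that does not follow from the colouring holds at only finitely many weight decays.

### 6.2 Limitations and Future Work

All results concern exact global minimizers of the UFM. We give no bound on the precision needed for identification or on the condition number of (2), so the results are not a practical attack. Phases of rank between $2$ and $K-2$ remain open. We also do not know whether Assumption 3.1 makes every full-rank phase regular.

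## References

- Aggarwal, Kasiviswanathan, Xu, Feyisetan, Teissier. Label inference attacks from log-loss scores. ICML, 2021.
- Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Bochnak, Coste, Roy. *Real Algebraic Geometry*. Springer, 1998.
- Du, He, Su. Uncovering symmetry transfer in large language models via layer-peeled optimization. arXiv:2605.12756, 2026.
- Fang, He, Long, Su. Exploring deep neural networks via layer-peeled model. *PNAS* 118, 2021.
- Grohe, Kersting, Mladenov, Selman. Dimension reduction via colour refinement. ESA, 2014.
- Haim, Vardi, Yehudai, Shamir, Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
- Hong, Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.
- Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- Li, Li, Wang, Qu. Neural collapse in multi-label learning with pick-all-label loss. ICML, 2024.
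- Ma, Yang, Li, Hui. How label imbalance shapes geometry. arXiv:2605.01897, 2026.
- Papyan, Han, Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
- Permenter, Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Math. Program.* 181, 2020.
- Thrampoulidis, Kini, Vakilian, Behnia. Imbalance trouble: revisiting neural-collapse geometry. NeurIPS, 2022.
- van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- van den Dries, Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
- Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Zhao, Behnia, Vakilian, Thrampoulidis. Implicit geometry of next-token prediction. arXiv:2408.15417, 2024.
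- Zhu, Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.
- Zhu, Ding, Zhou, Li, You, Sulam, Qu. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

## Appendix A Proof Sketches

The optimality conditions are algebraic in the logits and their exponentials. Ax's theorem limits how many algebraic relations such functions can satisfy. It reduces both main theorems to finding the integer linear relations among the logits.

**(I) Theorem 4.1.** Just below $\tau_c$, the logits are a multiple of the top singular component of $Y-P(Z)$. Varying the single-label counts moves this component in every direction. An integer relation that holds at generic counts must survive this motion, and none does.

**(II) Theorem 4.2.** By (1), a linear relation among logits is a multiplicative relation among the entries of $Y-\tau B(Z)$. Ax's theorem lets us treat $\tau$ and $Z$ in it as independent variables. Factoring in $\tau$ handles the in-positions. We then make the single-label columns very large, so that $B$ becomes linear on the other columns, and factor again. Finally we exchange the two roles, which is where $\Sigma_+\succ0$ is needed.

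## Appendix B Proofs of the Main Results

Let $I$ be an interval on which $Z(\tau)$ is analytic and nonconstant. Let $\mathcal Q$ be the set of integer matrices $q\in\mathcal E$ for which $\langle q,Z(\tau)\rangle$ is a constant $c_q$ on $I$. Put
$$L=\{Z\in\mathcal E:\langle q,Z\rangle=c_q\ \ \forall q\in\mathcal Q\},\qquad L_0=\mathcal E\cap\mathcal Q^\perp .$$
Among the differences $Z_{k,S}(\tau)-Z_{K,S}(\tau)$, choose a maximal family $f=(f_1,\dots,f_\ell)$ that is linearly independent over $\mathbb Q$ modulo constants. These differences are affine coordinates on $L$. A *Nash function* is an analytic semialgebraic function.

### B.1 Proof of Theorem 4.1

First let the entries of $D$ be positive reals that are algebraically independent over $\mathbb Q$. By Lemma C.2(2), $\Sigma$ has simple spectrum and its top unit eigenvector $v$ has no zero entry. For $E\in\mathcal E$ near $\Pi Y$, let $\Omega(E)$ be the projection onto the top eigenvector of $ERE^\top$. Write $E(U)=Y-P(U)$, so that $E(0)=\Pi Y$.

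**Step 1: the rank-one phase.** By Lemma D.1, $Z(\tau)\ne0$ for $\tau<\tau_c$, and $Z(\tau)\to0$ as $\tau\uparrow\tau_c$. Choose $I=(\tau_1,\tau_c)$ short enough that $ERE^\top$ has a simple top eigenvalue along the path and that the path is analytic (Lemma D.3). Then (6) gives
$$Z=t\,\Omega(E(Z))\,E(Z),\qquad t=\operatorname{tr}C/\tau>0 .\tag{3}$$

Since $Z\to0$, all $c_q$ vanish and $L=L_0$. For $U\in L$, the matrix $E(U)$ is a Nash function of the exponentiated coordinates $x=e^{f(U)}$. Its entries are algebraic numbers when $x$ is rational.

By (3), $(f,e^f)$ is a semialgebraic function of $(t,x)$ along the path, so Lemma C.1 applies to $(t,x)$. The Nash functions $\langle q,\Omega(E)E\rangle$ of $x$ vanish along the path. Hence
$$\Omega(E(U))\,E(U)\in L\qquad\text{for all }U\in L\text{ near }0.\tag{4}$$

**Step 2: varying the counts.** Fix such a $U$ with $x$ rational, and put $E=E(U)$. Viewed as a condition on $D$, (4) is semialgebraic over the real algebraic numbers. By Lemma D.2(3), it holds on a neighbourhood of $D$.

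Let $(\theta,u)$ be the top eigenpair of $Q=ERE^\top$, and let $\varepsilon_k$ be the single-label columns of $E$. A variation $\dot D$ moves $u$ by
$$(\theta\Pi-Q)^{\dagger}\sum_k\dot D_k\,\langle\varepsilon_k,u\rangle\,\varepsilon_k .$$
For $U$ near $0$, the $\varepsilon_k$ span $\mathbf 1^\perp$, and $\langle\varepsilon_k,u\rangle$ is close to $v(k)\neq0$. So $u$ covers an open subset of the unit sphere, and the matrices $uu^\top$ span the symmetric operators on $\mathbf 1^\perp$.

Therefore $GE(U)\in L$ for every such symmetric operator $G$. By continuity, this holds for all $U\in L$ near $0$.

**Step 3: $L=\mathcal E$.** With $\mathsf M=\operatorname{diag}(|S|)$ and $\circ$ the entrywise product,
$$E(sU)=\Pi Y-\tfrac sK\,U\mathsf M-\tfrac{s^2}{2K}\,\Pi(U\circ U)\mathsf M+O(s^3).$$
Comparing coefficients gives $\Pi Y\in L$ and $L\mathsf M=L$. It then shows that $L$ is closed under $U\mapsto GU$ and $U\mapsto\Pi(U\circ U)$.

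Symmetric operators generate all operators on $\mathbf 1^\perp$, so $L=\mathbf 1^\perp\otimes\mathcal F$ for a subspace $\mathcal F\subset\mathbb R^{\mathcal S}$. Taking $U=(e_1-e_2)\phi^\top$ and using $K\ge3$ shows that $\mathcal F$ is closed under squares. Hence it is an algebra.

It contains the functions $S\mapsto y_S(j)-y_S(k)$. These separate the points of $\mathcal S$ and have no common zero. So $\mathcal F=\mathbb R^{\mathcal S}$.

**Step 4: competitors.** Now $x\mapsto E$ parametrizes a neighbourhood of $\Pi Y$ in $\mathcal E$. Shrink $I$ so that the path stays in a small ball around $x=\mathbf 1$.

Suppose a weighting $r'$ gives the same $C$ on a subinterval, and put $\Delta=R-R'$. By Lemma D.1 it gives the same $Z$, so $Z\Delta Z^\top=0$ there. By (3) and Lemma C.1,
$$\Omega(E)E\Delta E^\top\Omega(E)=0\qquad\text{for all }E\text{ near }\Pi Y .$$

Write $\Pi Y=v\phi^\top+F$ with $v^\top F=0$. Then $FR\phi=0$. For $\psi$ near $\phi$, the matrix
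$$E=v\psi^\top+F-\frac{FR\psi\psi^\top}{\psi^\top R\psi}$$
is near $\Pi Y$ and satisfies $E^\top v=\psi$ and $ER\psi\in\mathbb Rv$. Hence $\Omega(E)=vv^\top$ and $\psi^\top\Delta\psi=0$. As $\psi$ ranges over an open set, $\Delta=0$.

**Step 5: integer counts.** Call a weighting *good* if, on some $(\tau_1,\tau_c)$, its $C$ has rank one and agrees with that of no other weighting on a subinterval. This property is definable in the real exponential field.

For fixed integer multi-label counts, Steps 1–4 show that the bad $D$ have empty interior. By Lemma D.3(3), at most $c_Kn^{K-1}$ of them lie in $\{1,\dots,n\}^K$.

A good dataset has finitely many competitors of the same size. By Lemma D.3(1), each agrees with it at finitely many $\tau\in(\tau_1,\tau_c)$. Increasing $\tau_1$ removes these values. ∎

### B.2 Proof of Theorem 4.2

**(i) Proof of part (1).** The space $\mathcal A_*$ contains $Y$. It is closed under entrywise functions and under taking column means, $A\mapsto A-\Pi A$. Hence $Y-P(Z)\in L_*$ for $Z\in L_*$. For $X\in L_*$, every spectral function of $XRX^\top$ is a polynomial in it and so preserves $L_*$.

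Let $Z^\circ$ minimize $F_\tau$ over $L_*$. A proximal gradient step in the $R$-weighted norm sends it to
$$\varphi(XRX^\top)X,\qquad X=Z^\circ+\eta(Y-P(Z^\circ)),\qquad\varphi(s)=(1-\eta\tau/\sqrt s)_+ .$$
This point lies in $L_*$. For small $\eta$, the step strictly decreases $F_\tau$ unless $Z^\circ$ is a global minimizer. So $Z^\circ$ is one, and $C(\tau)=(Z^\circ RZ^{\circ\top})^{1/2}$ preserves $L_*$.

The bounded continuous map $Z\mapsto\tau^{-1}C(Y-P(Z))$ therefore has a fixed point in $L_*$, by Brouwer's theorem. By Lemma D.1, this point is $Z(\tau)$.

**(ii) Proof of part (2).** We use $L^\circ$ and the tie classes of Lemma C.3. By that lemma and Lemma D.3(1), it suffices to show $L=L_*$. Part (1) gives $L\subset L_*$, since $L_*$ is defined by rational equations. We construct a stable colouring $\mathcal A$ with $L=\Pi\mathcal A$, which gives the reverse inclusion.

*Step 1: connectedness.* By regularity, $Y_1$ and $Y_+$ are sums of indicators of tie classes. So $\Pi Y_1,\Pi Y_+\in L_0$.

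For $Z\in L$, consider $Z'=Z+s_1\Pi Y_1+s_+\Pi Y_+$. Then
$$Z'RZ'^\top=Z'_1RZ_1'^\top+Z'_+RZ_+'^\top .$$
The determinant of the first term is a nonzero polynomial in $s_1$, since $\Sigma_1\succ0$. That of the second is a nonzero polynomial in $s_+$, since $\Sigma_+\succ0$. The sum is singular only if both terms are, so at finitely many points of the plane.

Thus every full-rank $Z\in L$ is joined to $Z+s\Pi Y$, for large $s$, through full-rank points. Any two such endpoints are joined by a full-rank segment when $s$ is large. Hence $L^\circ=\{Z\in L:ZRZ^\top\succ0\}$.

*Step 2: a direction that linearizes $B$.* As $s\to\infty$, we have $B(Z+s\Pi Y_1)\to(\Pi D\Pi)^{-1/2}Y_1$. By Lemma C.2(1), tied single-label positions therefore have equal counts. So $V_1:=\Pi D^{-1/2}Y_1$ lies in $L_0$, and $V_1RV_1^\top=\Pi$. Consequently, for $Z\in L$,
$$B(Z+sV_1)_1\to V_1,\qquad s\,B(Z+sV_1)_+\to Z_+\qquad(s\to\infty).$$

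*Step 3: the multi-label columns.* If two multi-label in-positions $\alpha,\beta$ are tied, the last limit gives $Z_\alpha=Z_\beta$ on $L$. Differentiating along $\Pi Y$ shows that they have the same multiplicity. Thus $\Pi Y_m\in L_0$ for every $m$.

Let $q\in\mathcal Q$. Its entries at multi-label out-positions sum to zero, because its columns sum to zero and $\langle q,Y_+\rangle=0$. The single-label out-entries of $V_1$ are nonzero. Evaluating (5) at $Z+sV_1$ and letting $s\to\infty$ therefore shows that
$$\prod_{\alpha\text{ out, multi-label}}Z_\alpha^{\,q_\alpha}$$
is a nonzero constant, as a rational function on $L$.

Each $Z_\alpha$ here is a nonconstant affine function on $L$. Its derivative along $\Pi Y_m$ is $-m/K$ if $\alpha$ has multiplicity $m$, and $0$ otherwise. So two of them are proportional only if they are equal. By unique factorization, $q$ sums to zero on each class of equal functions.

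Let $\mathcal A_+$ be spanned by the indicators of these classes and of the multi-label tie classes. We have shown that $\Pi\mathcal A_+\subset L_0$. We have also shown that $Z_+\in\mathcal A_+$ for $Z\in L$, and hence for $Z\in L_0$. In particular, $\Pi\mathcal A_+\subset\mathcal A_+$.

As in (i), it follows that $(Y-P(Z))_+\in\mathcal A_+$ for $Z\in L$. By (1) and Lemma C.3(1), $B(Z)_+\in\mathcal A_+$ on all of $L^\circ$.

*Step 4: the single-label columns.* The matrix
$$V_+:=\lim_{s\to\infty}B(Z+s\Pi Y_+)=\Sigma_+^{-1/2}Y_+$$
lies in $\mathcal A_+\cap\mathcal E\subset L_0$, and $V_+RV_+^\top=\Pi$. Hence $sB(Z+sV_+)_1\to Z_1$.

The multi-label factors in (5) cancel, since on each class $B$ is constant and $q$ sums to zero. Now repeat Step 3 with $V_+$ in place of $V_1$. This gives a colouring $\mathcal A_1$ of the single-label positions such that
$$\Pi\mathcal A_1\subset L_0,\qquad Z_1\in\mathcal A_1\text{ on }L,\qquad B(Z)_1\in\mathcal A_1\text{ on }L^\circ .$$

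*Step 5: stability.* Put $\mathcal A=\mathcal A_1\oplus\mathcal A_+$, which contains $Y$. Then $L\subset\mathcal A\cap\mathcal E\subset\Pi\mathcal A\subset L_0$. Since $L$ is a translate of $L_0$, these spaces coincide. Thus $\Pi\mathcal A\subset\mathcal A$ and $B(L^\circ)\subset L$. Moreover $L=L_1\oplus L_+$, where $L_1=\Pi\mathcal A_1$ and $L_+=\Pi\mathcal A_+$.

Let $A\in L_1$ have $G=ARA^\top\succ0$, and let $A'\in L_+$. As $\epsilon\to0$,
$$\epsilon^{-1}B(A+\epsilon A')_+\to G^{-1/2}A' .$$
So $G^{-1/2}$ preserves $L_+$, and hence so does every spectral function of $G$. The same holds with $L_1$ and $L_+$ exchanged.

The matrix $A''=G^{1/2}V_+\in L_+$ also satisfies $A''RA''^\top=G$, so $G$ preserves $L_1$ as well. Such $A$ are dense in $L_1$. Therefore $ARA^\top$ preserves $L$ for all $A\in L_1$, and symmetrically for all $A\in L_+$.

For general $A\in L$, we have $ARA^\top=A_1RA_1^\top+A_+RA_+^\top$. So $\mathcal A$ is stable.

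**(iii) Proof of part (3).** By Lemma D.1, equal $C$ gives equal $Z$, and so $Z(R-R')Z^\top=0$. If this happens for infinitely many $\tau\in I$, part (2) extends it to $L_*$.

Conversely, if it holds on $L_*$, then $B(Z(\tau))$ is the same for both weightings. So (1) holds for $r'$ throughout $I$. ∎

### B.3 Proof of Proposition 4.3

**Part (1), full rank.** If $\Sigma_+=c\Pi$, then $\Sigma=\Pi(D+cI)\Pi$. By Lemma C.2(1), $B(\Pi Y)=\Sigma^{-1/2}Y$ is negative at every out-position.

Put $\epsilon=1/\log(1/\tau)$. For $X\in\mathcal E$, let $b=B(\Pi Y+\epsilon X)$. Let $\Lambda_\tau(X)$ have entries $\log(1-\tau b_\alpha)$ at in-positions and $\log(-b_\alpha)$ at out-positions.

As $\tau\to0$, the map $\Pi\Lambda_\tau$ tends to a constant $X^0$, uniformly on bounded sets. For small $\tau$, Brouwer's theorem gives a fixed point $X$ within distance $1$ of $X^0$.

The matrix $Z=\epsilon^{-1}\Pi Y+X$ has full rank and satisfies $Z=\Pi\log(Y-\tau B(Z))$, with the logarithm taken entrywise. Column $S$ of $Y-\tau B(Z)$ sums to $|S|$, so this is (1). Hence $Z=Z(\tau)$.

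**Part (1), regularity.** Let $\Gamma$ be the set of labels $k$ such that $(k,\{k\})$ is tied to no multi-label position. Suppose $\Gamma\ne[K]$. For $a\ge0$, Lemma C.3 gives
$$U^a:=\Pi Y+a\,\Pi\operatorname{diag}(\mathbf 1_\Gamma)Y_1\in L_0 .$$
We have $U^aRU^{a\top}=\Pi D^a\Pi$, where $D^a$ is diagonal with entries $c+r_{\{k\}}(1+a\mathbf 1_\Gamma(k))^2$. Fix $a$ so large that the least entry occurs at some $k\notin\Gamma$.

For small $\tau$, the ray $Z(\tau)+s\Pi Y$, $s\ge0$, has full rank by the expansion above. For large $s$, so does $Z(\tau)+sU^{a'}$ for all $a'\in[0,a]$. These points lie in $L^\circ$, so all ties hold in the limit $B(U^a)$.

With $J=(\Pi D^a\Pi)^{-1/2}$, Lemma C.2(1) gives, for $l\in T$ and $|T|\ge2$,
$$B(U^a)_{l,T}=\sum_{j\in T}J_{lj}<J_{ll}\le J_{kk}=B(U^a)_{k,\{k\}} .$$
Hence $k\in\Gamma$, a contradiction.

**Part (2).** By Lemma C.2(2), we may assume that $\Sigma$ has simple spectrum, with eigenpairs $(\theta_i,u_i)$. Suppose $(k,\{k\})$ and $(l,T)$ are tied on a full-rank phase, with $|T|\ge2$.

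Fix $Z$ on the path and put $Z^s=(1-s)Z+s\Pi Y$. Since $\Pi Y\in L_0$ and $B$ is invariant under positive scaling, the tie holds in $B(Z^s)$ for small $s$.

By Lemma D.4, $Z^sRZ^{s\top}$ has analytic eigenvalues and eigenvectors for $s\in\mathbb R$. The eigenvalues are nonnegative, so they have analytic square roots, which we take positive at $s=0$. The tie thus continues as a meromorphic identity to $s=1$, where it reads
$$\sum_i\pm\,\theta_i^{-1/2}\gamma_i=0,\qquad\gamma_i=u_i(k)^2-u_i(l)\langle u_i,y_T\rangle .$$
Here $\sum_i\gamma_i=(|T|-1)/K\ne0$.

Replacing $D$ by $D+tI$ shifts each $\theta_i$ by $t$ and fixes each $\gamma_i$. The algebraic functions $(\theta_i+t)^{-1/2}$ are linearly independent. So each such equation holds for only finitely many $t$. The exceptional $D$ therefore lie in a semialgebraic null set, and hence in a hypersurface. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

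**Theorem 4.4.** Lemma C.4 gives $L_*=\mathcal E$. Taking $A$ with one nonzero column in Theorem 4.2(3) shows that each $r'\ne r$ agrees with $r$ at finitely many $\tau\in I$. There are finitely many datasets of size $N$, which proves part (1).

For part (2), $r$ solves (2), and Lemma D.1 recovers each $z_S(\tau_j)$ from $C(\tau_j)$. The vectors $(1,v_1v_1^\top,\dots,v_pv_p^\top)$ with $v_j\in\mathbf 1^\perp$ span a space of dimension $1+p\binom K2\ge|\mathcal S|$. So some $|\mathcal S|\times|\mathcal S|$ minor of (2) is a nonzero polynomial on $\mathcal E^p$.

By Theorem 4.2(2), we can substitute points $Z(\tau_j)$ one at a time and keep this polynomial nonzero. The minor is then a nonzero analytic function on $I^p$, so it is nonzero almost everywhere.

For part (3), the system has a nontrivial kernel, so it has a positive solution $r'\ne r$. This weighting has the same $B(Z(\tau_j))$ and therefore satisfies (1) at every $\tau_j$. ∎

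**Corollary 4.5.** Let $j,l\notin S$ have different profiles. By Lemma C.4, $(j,S)$ and $(l,S)$ have different colours. Let $X$ be the indicator of the colour of $(j,S)$, and put $A=\Pi Y_1+\Pi X\in L_*$.

The feature $h_S$ is a positive multiple of $W^\top(y_S-P(Z)_S)$, and $\ker W^\top=\mathbb R\mathbf 1$. So if $h_S\in\operatorname{span}\{w_k:k\in S\}$, then $P(Z)_S$ is constant outside $S$. This gives $Z_{j,S}=Z_{l,S}$, which fails at $A$.

If $h_S\in\operatorname{span}\{h_{\{k\}}:k\in S\}$, then $z_S$ and the $z_{\{k\}}$, $k\in S$, are linearly dependent. This polynomial condition also fails at $A$. Indeed, the columns $\Pi e_k$, $k\in S$, are independent and constant outside $S$, while column $S$ of $A$ is not constant there.

By Theorem 4.2(2), each condition holds for only finitely many $\tau\in I$. ∎

## Appendix C Technical Lemmas

**Lemma C.1 (Independence).** Let $f_1,\dots,f_\ell$, with $\ell\ge1$, be analytic on $I$ and linearly independent over $\mathbb Q$ modulo constants. Suppose $(f,e^f)=\Psi(g)$, where $g:I\to\mathbb R^{\ell+1}$ is analytic and $\Psi$ is semialgebraic. Then the coordinates of $g$ are algebraically independent over $\mathbb R$. Moreover, a Nash function on a connected open semialgebraic set that vanishes on an arc of $g$ vanishes identically.

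*Proof.* If $g(I)$ lay in a hypersurface, $(f,e^f)$ would lie in a semialgebraic set of dimension at most $\ell$. By Lemma D.2(2), its transcendence degree would be at most $\ell$, contradicting Lemma D.2(1).

The zero set of a nonzero Nash function is semialgebraic with empty interior, so it lies in a hypersurface. If it contained an arc of $g$, that hypersurface would contain $g(I)$ by analyticity. ∎

**Lemma C.2 (Diagonal covariances).**

1. For positive diagonal $D$, the matrix $J=(\Pi D\Pi)^{-1/2}$ has negative off-diagonal entries, and $J_{kk}-J_{ll}$ has the sign of $D_l-D_k$.
2. Fix $\Sigma_+$. Outside the zero set of a nonzero polynomial in $D$, the matrix $\Sigma=\Pi D\Pi+\Sigma_+$ has simple spectrum and no eigenvector with a zero entry. The polynomial has rational coefficients if $\Sigma_+$ is rational.

*Proof.* (1) Put $x_k=1/(D_k+t)$ and $\sigma=\sum_kx_k$. The inverse of $\Pi(D+tI)\Pi$ is $\operatorname{diag}(x)-xx^\top/\sigma$. Hence
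$$J=\frac1\pi\int_0^\infty\Big(\operatorname{diag}(x)-\frac{xx^\top}\sigma\Big)\frac{dt}{\sqrt t}.$$
The off-diagonal entries of the bracket are negative. Two of its diagonal entries differ by $(x_k-x_l)(\sigma-x_k-x_l)/\sigma$, and $\sigma>x_k+x_l$ because $K\ge3$.

(2) Take the polynomial $\prod_k\det[\mathbf 1,\Pi e_k,\Sigma\Pi e_k,\dots,\Sigma^{K-2}\Pi e_k]$. It is nonzero exactly when every $\Pi e_k$ is a cyclic vector, which is the stated property.

Its top-degree part is the same expression with $\Sigma_+=0$. For distinct $D_k$, the matrix $\Pi D\Pi$ has $K-1$ distinct eigenvalues, the roots of $\sum_k(D_k-\theta)^{-1}=0$. Its eigenvectors $(D-\theta I)^{-1}\mathbf 1$ have no zero entry. So the top-degree part is nonzero. ∎

**Lemma C.3 (Tie classes).** Let $I$ be a full-rank phase. Let $L^\circ$ be the connected component of $\{Z\in L:ZRZ^\top\succ0\}$ containing the path. Call two in-positions *tied* if their entries of $B$, or equivalently of $P$, agree along the path.

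1. The functions $\tau,f_1,\dots,f_\ell$ are algebraically independent. Every polynomial identity in $(\tau,Z,B(Z))$ that holds along the path holds on $\mathbb R\times L^\circ$.
2. If $X$ is the indicator of a tie class, then $\Pi X\in L_0$. In particular, $\Pi Y\in L_0$.
3. For $q\in\mathcal Q$, the following holds on $L^\circ$ after clearing denominators:
$$\prod_{\alpha\text{ out}}(-B(Z)_\alpha)^{q_\alpha}=e^{c_q}.\tag{5}$$

*Proof.* The path is analytic by Lemma D.1 and nonconstant by (1). Each $e^{f_i}$ is a ratio of entries of $Y-\tau B(Z)$. So Lemma C.1 with $g=(\tau,f)$ proves the first claim.

Let $q\in\mathcal Q$. Its columns sum to zero, so along the path
$$\prod_\alpha(Y_\alpha-\tau B(Z)_\alpha)^{q_\alpha}=\prod_\alpha P(Z)_\alpha^{q_\alpha}=e^{c_q}.$$
By the first claim, the left side still equals $e^{c_q}$ when $Z$ is fixed and $\tau$ is a free variable. Fix a point of the path at which different tie classes $X$ have different values $b_X$ of $B$. The out-entries of $B$ are negative there. Hence
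$$\tau^{\sum_{\alpha\text{ out}}q_\alpha}\prod_X(1-\tau b_X)^{\langle q,X\rangle}$$
is constant in $\tau$.

So the exponent of $\tau$ vanishes, as does $\langle q,X\rangle$ whenever $b_X\ne0$. At most one class has $b_X=0$, and its exponent vanishes because the entries of $q$ sum to zero. This proves the second claim. Cancelling these factors gives (5). ∎

**Lemma C.4 (Colours determine profiles).** Suppose $M<K/2$. If $(k,S)$ and $(l,T)$ have the same colour in $\mathcal A_*$, then a profile-preserving permutation of the labels maps one to the other. If all such permutations preserve $r$, the colours are exactly their orbits.

*Proof.* The column means of $Y$ lie in $\mathcal A_*$, so colours determine multiplicity and $Y_m\in\mathcal A_*$. Hence $\Sigma_mY_1\in\mathcal A_*$. Its entry at $(k,\{k\})$ is
$$(1-2m/K)N_m^k+N_mm^2/K^2 .$$
So the colour of $(k,\{k\})$ determines the profile of $k$.

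Call a class of labels with equal profile a *block*, and let $\Gamma$ be a nonempty union of blocks. Then $\operatorname{diag}(\mathbf 1_{\Gamma^c})Y_1\in\mathcal A_*$, so $\Pi D\operatorname{diag}(\mathbf 1_{\Gamma^c})\Pi$ preserves $L_*$. So does the projection $\Pi_\Gamma$ onto its kernel, which consists of the centered vectors supported in $\Gamma$. Therefore
$$(\Pi_\Gamma Y)_{k,S}=\mathbf 1_\Gamma(k)\Big(y_S(k)-\frac{|S\cap\Gamma|}{|\Gamma|}\Big)$$
depends only on the colour. Let $\Gamma_k$ denote the block of $k$.

*In-positions.* If $\Gamma_k\ne\Gamma_l$, the choice $\Gamma=\Gamma_l^c$ gives $S\supset\Gamma_l^c$. The choice $\Gamma=\Gamma_k^c$ gives $T\supset\Gamma_l$. Then $|S|+|T|\ge K$, contradicting $M<K/2$. So $\Gamma_k=\Gamma_l$.

The choices $\Gamma=\Gamma_k$ and $\Gamma=\Gamma_k\cup\Gamma'$ now give $|S\cap\Gamma'|=|T\cap\Gamma'|$ for every block $\Gamma'$. Call these numbers the *type* of the set.

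*Out-positions.* The indicator of the in-positions in columns of a given type lies in $\mathcal A_*$, and so do its column means. Thus every colour determines the type. If $\Gamma_k\ne\Gamma_l$, the choices $\Gamma=\Gamma_l^c$ and $\Gamma=\Gamma_k^c$ give $S\subset\Gamma_l$ and $T\subset\Gamma_k$. These sets have different types, a contradiction.

In both cases the block and the type agree, which gives the permutation. The last claim holds because the orbits of any group preserving $r$ form a stable colouring. ∎

## Appendix D Standard Tools from Prior Work

**Lemma D.1 (Optimality conditions; cf. Thrampoulidis et al., 2022; Zhao et al., 2024).** For every weighting and every $\tau>0$, there is a unique pair of a centered $C\succeq0$ and $Z\in\mathcal E$ such that, with $E=Y-P(Z)$,
$$\tau Z=CE,\qquad ERE^\top\preceq\tau^2\Pi,\qquad ERE^\top C=\tau^2C.\tag{6}$$
It is the pair of Section 3.1, it satisfies $C^2=ZRZ^\top$, and it is continuous in $\tau$. The first equation alone determines $Z$ from $(\tau,C)$. On a full-rank phase, (6) is equivalent to (1) and the path is analytic.

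*Proof.* $F_\tau$ is strictly convex and coercive in the columns with $r_S>0$. On those columns, (6) says that $C=(ZRZ^\top)^{1/2}$ and that $ER^{1/2}/\tau$ is a subgradient of the nuclear norm at $ZR^{1/2}$.

For any column, the first equation follows from stationarity of $h_S$, and Brouwer's theorem gives a solution for any $C$. Two solutions $z,z'$, with scaled softmax vectors $\pi,\pi'$, satisfy
$$\tau\langle z-z',\pi-\pi'\rangle=-(\pi-\pi')^\top C(\pi-\pi')\le0 .$$
Softmax is strictly monotone on $\mathbf 1^\perp$, so $z=z'$.

Continuity follows from uniqueness and the bound $\tau\operatorname{tr}C\le F_\tau(0)$. At full rank, the observed columns form a nondegenerate critical point of the analytic function $F_\tau$. Each other column is a nondegenerate critical point of $\mathcal L(z,y_S)+\frac\tau2z^\top C^{-1}z$. The implicit function theorem gives analyticity. ∎

**Lemma D.2 (Ax, 1971; Bochnak et al., 1998).**

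1. If $f_1,\dots,f_\ell$, with $\ell\ge1$, are analytic on an interval and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f,e^f)$ has transcendence degree at least $\ell+1$ over $\mathbb R$.
2. Semialgebraic maps do not increase dimension, and a semialgebraic set has the dimension of its Zariski closure.
3. Suppose a semialgebraic set defined over the real algebraic numbers contains a point whose coordinates are algebraically independent over $\mathbb Q$. Then it contains a neighbourhood of that point. This follows from quantifier elimination.

**Lemma D.3 (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998).** Call a set *definable* if it is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. By (6), the map $(r,\tau)\mapsto(C,Z)$ is definable.

1. A definable subset of $\mathbb R$ is a finite union of points and intervals.
2. A definable function of one variable is analytic outside a finite set.
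3. In a definable family of subsets of $\mathbb R^K$, every member with empty interior is a union of a uniformly bounded number of cells, each projecting injectively to some $K-1$ coordinates.

**Lemma D.4 (Rellich; see Kato, 1966, Chapter II).** A real symmetric matrix depending analytically on $s\in\mathbb R$ has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.
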